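# A Short Proof of the Maxiset Theorem for Horizontal Block Thresholding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Autin, Freyermuth and von Sachs identified the maxiset, under quadratic risk in Gaussian white noise, of wavelet estimators that threshold blocks of logarithmic length according to their $\ell_p$-mean, $2\le p\le+\infty$. We give a short self-contained proof, based on three elementary bounds for the risk of one block. The published hypotheses fix the threshold only up to a constant factor, and the statement fails when this factor is too small. We prove it, with the original constant and uniformly in the calibration parameter, under a normalization met by all their examples. One further lemma shows that, under the published hypotheses alone, the statement holds if and only if it holds for the zero function. Every true instance of the theorem is thus covered.

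*Key words:* Besov spaces, block thresholding, maxiset, oracle inequality, wavelet estimation

## 1. Introduction

Wavelet thresholding estimates a function by retaining those empirical coefficients that stand out from the noise (Donoho & Johnstone, 1994). Taking the decision jointly for a block of neighbouring coefficients can improve the rate of convergence (Hall *et al.*, 1998; Cai, 1999). Such gains can be described by the *maxiset* of a procedure, the set of all functions that it estimates at a prescribed rate (Cohen *et al.*, 2001; Kerkyacharian & Picard, 2000). Block rules were studied in this way by Autin (2008a) and Chesneau (2008). Autin, Freyermuth & von Sachs (2014), hereafter AFS, treated all the $\ell_p$ block scores with $2\le p\le+\infty$. Their theorem 1 describes the maxiset as the intersection of a Besov space and a space of block-sparse functions.

The classical proof of such a theorem splits the risk into four terms, according to whether the true and the empirical coefficients are large or small. It uses deviation inequalities in both directions of the equivalence. It also needs a separate estimate of the number of large coefficients, obtained by dyadic slicing (see for instance proposition 5.2 of Autin, 2008b). AFS state a counting estimate of this kind as their proposition 1 and announce the use of a large deviation property. Their detailed proofs are in an online supplement that we have not consulted, so our comparison is with these ingredients and with the classical scheme.

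The proof given here has no counting estimate and no four-term decomposition. A single deterministic inequality bounds the loss on a large block, *whether the block is kept or killed*. Hence the probability of missing a large block is never estimated, and one integral sums the contributions of all blocks, large and small. The converse needs only Markov's inequality. For normalized thresholds, the Gaussian law is used in one computation, which does not involve the signal.

Several of the ideas are older. Bounding the risk block by block by a deterministic term plus a pure-noise term is the oracle approach of Donoho & Johnstone (1994) and Cai (1999). Reynaud-Bouret & Rivoirard (2010) combine oracle inequalities and maxisets for term-by-term rules. Our integral is a continuous form of dyadic slicing. The second-moment computation in lemma 1 is standard in minimax testing (Ingster & Suslina, 2003).

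Sections 2 and 3 describe the model and the estimators. Section 4 states the results and explains why the published statement needs a normalization. Section 5 concludes, and the Appendix contains the proofs, which use no result of AFS.

## 2. Wavelet setting and model

Let $\{\phi,\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be a periodized orthonormal wavelet basis of $L_2([0,1])$, and write $f=\alpha\phi+\sum_{j,k}\theta_{jk}\psi_{jk}$. For a noise level $0<\varepsilon<e^{-1}$, we observe
$$\hat\alpha=\alpha+\varepsilon\xi,\qquad \hat\theta_{jk}=\theta_{jk}+\varepsilon\xi_{jk},$$
where $\xi$ and the $\xi_{jk}$ are independent $\mathcal N(0,1)$ variables. Fix $s>0$ and put
$$\beta=\frac{4s}{1+2s}\in\,]0,2[,\qquad L=\log\varepsilon^{-1}>1,\qquad T(i)=\sum_{j\ge i}\sum_k\theta_{jk}^2 .$$

**Definition 1.** A function $f\in L_2([0,1])$ belongs to the Besov space $\mathcal B^{s/(1+2s)}_{2,\infty}$ if $\sup_{i\in\mathbb N}2^{i\beta/2}\,T(i)<+\infty$.

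## 3. Block thresholding estimators

Fix $2\le p\le+\infty$. Let $t=t_{\varepsilon,p}$ and $v=v_{\varepsilon,p}$ be positive and tend to $0$ with $\varepsilon$. They determine the threshold and the rate, respectively. AFS ask for continuity in $\varepsilon$. We assume only that $\bar v\le v\le C\bar v$ for some continuous function $\bar v$ and some constant $C$. This also admits their example 3, in which $v$ jumps with the block length.

Let $j_0$ be the smallest integer with $2^{j_0}>L$, and let $l=2^{j_0}$, so that $L<l\le2L$. Each level $j\ge j_0$ is cut into consecutive blocks $b$ of length $l$, with coefficient vectors $\theta_b,\hat\theta_b\in\mathbb R^l$. We write $|x|_p$ for the usual $\ell_p$-norm on $\mathbb R^l$ and $|x|$ for the Euclidean norm, so that $|x|_p\le|x|$. Put
$$\tau=l^{1/p}\,t,\qquad \sigma^2=\varepsilon^2l .$$
The $\ell_p$-mean of $x$ exceeds $mt$ exactly when $|x|_p>m\tau$.

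**Definition 2.** For $m>0$, let $J$ be the smallest integer such that $J\ge j_0$ and $2^J\ge(mv)^{-2}$. Let $I$ be the set of blocks on the levels $j_0\le j<J$. The horizontal block thresholding estimator is
$$\tilde f_m=\hat\alpha\phi+\sum_{j<j_0}\sum_k\hat\theta_{jk}\psi_{jk}+\sum_{b\in I}\mathbf 1\{|\hat\theta_b|_p>m\tau\}\sum_{(j,k)\in b}\hat\theta_{jk}\psi_{jk}.$$

This is the estimator $\tilde f^{(t,v)}_{m,p}$ of AFS. The number $n$ of blocks in $I$ satisfies $nl=2^J-l$, whence
$$(mv)^{-2}-l\le nl\le2(mv)^{-2}.\tag{1}$$

Let $z\sim\mathcal N(0,\varepsilon^2\mathrm{Id}_l)$, so that $\mathbb E|z|^2=\sigma^2$. The risk on a block $x\in\mathbb R^l$ at threshold $\lambda$ is
$$r_\lambda(x)=\mathbb E\Big[\,|x|^2\,\mathbf 1\{|x+z|_p\le\lambda\}+|z|^2\,\mathbf 1\{|x+z|_p>\lambda\}\Big].$$
Exactly $l$ coarse coefficients are always kept, so Parseval's identity gives
$$R_m(f):=\mathbb E_f\|\tilde f_m-f\|_2^2=\sigma^2+\sum_{b\in I}r_{m\tau}(\theta_b)+T(J).\tag{2}$$

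## 4. Main results

Let $m_*>1$ solve $m_*^2-2\log m_*=9$. Since $11-\log11<9$, we have $m_*^2>11$.

**Definition 3.** Summing over the blocks of all the levels $j\ge j_0$, put
$$S_\varepsilon(m)=\sum_b|\theta_b|^2\,\mathbf 1\{|\theta_b|_p\le m\tau\}.$$
A function $f\in L_2([0,1])$ belongs to $\mathcal W$ if
$$\sup_{m\ge m_*}\ \sup_{0<\varepsilon<e^{-1}}(mv)^{-\beta}S_\varepsilon(m)<+\infty .$$

This is the space $\mathcal W^{(t,v)}_{2/(1+2s),m_*,p}$ of AFS. The following bounds link it to the risk.

**Proposition 1 (Risk of one block).** *Let $\lambda>0$ and $\rho_\lambda=\mathbb E\big[|z|^2\mathbf 1\{|z|>\lambda/2\}\big]$. Then*
$$r_\lambda(x)\le(\lambda+\sigma)^2\,|x|^2/|x|_p^2\qquad\text{if }x\ne0,\tag{3}$$
$$r_\lambda(x)\le|x|^2+\rho_\lambda\qquad\text{if }|x|_p\le\lambda/2,\tag{4}$$
$$r_\lambda(x)\ge|x|^2/2\qquad\text{if }|x|_p\le\lambda-2\sigma.\tag{5}$$

### 4.1. Maxiset result

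The two sets to be compared are
$$\mathcal M=\Big\{f:\ \sup_{m\ge2m_*}\ \sup_{0<\varepsilon<e^{-1}}(mv)^{-\beta}R_m(f)<+\infty\Big\}\qquad\text{and}\qquad\mathcal G=\mathcal B^{s/(1+2s)}_{2,\infty}\cap\mathcal W .$$
We use assumption (11) of AFS, with lower limits in place of limits:
$$\liminf_{\varepsilon\to0}\frac{\varepsilon\sqrt L}{v}>0,\qquad\liminf_{\varepsilon\to0}\frac vt>0,\qquad\liminf_{\varepsilon\to0}\frac{t}{\varepsilon L^{1/2-1/p}}>0.\tag{A}$$
We call the pair $(t,v)$ *normalized* if
$$\liminf_{\varepsilon\to0}\frac{\tau}{\varepsilon\sqrt L}\ge1\qquad\text{and}\qquad\inf_{0<\varepsilon<e^{-1}}\frac v\varepsilon>0.\tag{N}$$

**Theorem 1 (Maxiset result).** *Let $s>0$ and $2\le p\le+\infty$, and let $t$ and $v$ be as in Section 3 and satisfy* (A).

(i) *We have $\mathcal M\subset\mathcal G$.*

(ii) *If* (N) *holds, then $\mathcal M=\mathcal G$.*

(iii) *Whether or not* (N) *holds, $\mathcal M=\mathcal G$ if and only if $0\in\mathcal M$.*

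*Remark 1.* Theorem 1 of AFS asserts $\mathcal M=\mathcal G$ without a normalization. Read literally, this is false. Take $p=2$ and $t=v=\varepsilon/(4m_*)$, for which the three limits in (A) exist and are positive. For $m=2m_*$, the threshold $m\tau$ equals $\sigma/2$, and so $r_{m\tau}(0)\ge\sigma^2-\sigma^2/4$. By (2),
$$R_m(0)\ge\tfrac34(n+1)\sigma^2=\tfrac34\,\varepsilon^22^J\ge3\qquad\text{for all }\varepsilon .$$
Thus $0\in\mathcal G\setminus\mathcal M$.

*Remark 2.* Part (ii) appears to be the intended statement. Remark 3 of AFS regards $t=\varepsilon\sqrt L\,l^{-1/p}$, that is, $\tau=\varepsilon\sqrt L$, as the smallest admissible threshold. Given (A), the second half of (N) only prevents $v$ from degenerating away from $\varepsilon=0$. Condition (N) holds in examples 1–3 of AFS and for their BlockShrink choice $p=2$, $t=v=\varepsilon$. Part (iii) covers every other pair $(t,v)$ for which the published statement is true.

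*Remark 3.* The constants in the proof depend on $f$ only through upper bounds on $\|f\|_2$ and on the suprema assumed finite. So when $\mathcal M=\mathcal G$, the two have the same bounded subsets inside any ball of $L_2([0,1])$.

## 5. Summary and conclusion

The inclusion $\mathcal M\subset\mathcal G$ follows from the identity (2) and the lower bound (5). Under (N), the reverse inclusion follows from the upper bounds (3) and (4), one integral and one chi-square moment. No case distinction on $p$ is needed, because the score enters only as a norm dominated by the Euclidean norm. Under (A) alone, the characterization can fail only if the estimator already misses the rate on pure noise.

## Appendix: proofs of results

### A.1. Proof of proposition 1

If the block is killed, the loss is $|x|^2$ and $|x|_p\le\lambda+|z|$. If it is kept, the loss is $|z|^2$, while $|x|/|x|_p\ge1$. In both cases the loss is at most
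$$(\lambda+|z|)^2\,|x|^2/|x|_p^2 .$$
Taking expectations and using $\mathbb E|z|\le\sigma$ gives (3).

If $|x|_p\le\lambda/2$, the block can be kept only when $|z|>\lambda/2$. This gives (4).

If $|x|_p\le\lambda-2\sigma$, the block is killed whenever $|z|\le2\sigma$. By Markov's inequality, this event has probability at least $1/2$, which gives (5). ∎

### A.2. Proof of theorem 1, parts (i) and (ii)

The sign $\lesssim$ denotes an inequality up to a constant that does not depend on $\varepsilon$, on $m$ or on the block. We call $\varepsilon$ *small* if $\varepsilon<\varepsilon_0$, for a suitable $\varepsilon_0$ depending only on $s,p,t,v$. By (A), there is a constant $K$ such that, for small $\varepsilon$,
$$\varepsilon\lesssim v\lesssim\varepsilon\sqrt L\qquad\text{and}\qquad\sigma\le K\tau.\tag{6}$$

Only small $\varepsilon$ need attention. Indeed, $v$ is bounded away from $0$ on $[\varepsilon_0,e^{-1}[$ if (N) holds, and also if $\mathcal M\neq\emptyset$, because $R_m(f)\ge\varepsilon^2$. On that interval we then have $(mv)^\beta\gtrsim1$ for $m\ge m_*$. At the same time, $S_\varepsilon(m)\le\|f\|_2^2$, and $R_m(f)\le\|f\|_2^2+(n+1)\sigma^2\lesssim1$ by (1).

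*Part (i).* Let $f\in\mathcal M$ and $m\ge m_*$. Put $m'=2(1+K)m$, so that $m'\ge2m_*$ and $m\tau\le m'\tau-2\sigma$. Consider (2) with parameter $m'$. Each block counted in $S_\varepsilon(m)$ contributes at least $|\theta_b|^2/2$ to it, through (5) if $b\in I$ and through $T(J)$ otherwise. Hence
$$S_\varepsilon(m)\le2R_{m'}(f)\lesssim(mv)^\beta,$$
and $f\in\mathcal W$.

Now take $m=2m_*$. For every large integer $i$, continuity provides a small $\varepsilon$ with $\bar v=2^{-i/2}$. By (6), we then have $l\le(mv)^{-2}\le2^i$. So $J\le i$ and
$$T(i)\le T(J)\le R_m(f)\lesssim v^\beta\lesssim2^{-i\beta/2}.$$
Thus $f\in\mathcal B^{s/(1+2s)}_{2,\infty}$.

*Part (ii).* Let $f\in\mathcal G$, $m\ge2m_*$ and $\lambda=m\tau$, so that $\sigma\lesssim\lambda$. Using (4) when $|x|_p\le\lambda/2$ and (3) otherwise, we obtain
$$r_\lambda(x)\lesssim|x|^2\min\Big(1,\frac{\lambda^2}{|x|_p^2}\Big)+\rho_\lambda=\int_1^\infty|x|^2\,\mathbf 1\{|x|_p\le u\lambda\}\,\frac{2\,du}{u^3}+\rho_\lambda.\tag{7}$$
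Summing over the blocks in (2) gives
$$R_m(f)\lesssim\sigma^2+\int_1^\infty S_\varepsilon(um)\,\frac{du}{u^3}+T(J)+n\rho_\lambda.\tag{8}$$
Since $\beta<2$ and $f\in\mathcal G$, each of the first three terms is $\lesssim(mv)^\beta$:
$$\sigma^2\le2\varepsilon^2L\lesssim v^\beta,\qquad\int_1^\infty S_\varepsilon(um)\,\frac{du}{u^3}\lesssim(mv)^\beta\int_1^\infty u^{\beta-3}\,du,\qquad T(J)\lesssim2^{-J\beta/2}\le(mv)^\beta.$$

For the last term, let $X=|z|^2/\varepsilon^2\sim\chi^2_l$. Differentiating $\mathbb Ee^{uX}=(1-2u)^{-l/2}$ at $u=1/4$ gives $\mathbb E[Xe^{X/4}]=2l\,2^{l/2}$. By (N) and $m_*^2>11$, we have $(\lambda/2)^2\ge11\varepsilon^2L$ for small $\varepsilon$. As $l\le2L$ and $\log2<3/4$,
$$\rho_\lambda\le\varepsilon^2e^{-11L/4}\,\mathbb E[Xe^{X/4}]\le2l\,\varepsilon^{2+11/4-\log2}\le2l\varepsilon^4 .$$
By (1) and (6), $n\rho_\lambda\le4\varepsilon^4(mv)^{-2}\lesssim\varepsilon^2\le\sigma^2$. Hence $f\in\mathcal M$. ∎

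### A.3. Thresholds that are not normalized

This subsection is needed only for part (iii). The next lemma takes the place of (4).

**Lemma 1.** *Assume* (A) *and $0\in\mathcal M$. For small $\varepsilon$, all $m\ge2m_*$ and all $x\in\mathbb R^l$, we have $r_\lambda(x)\lesssim|x|^2+r_\lambda(0)$, where $\lambda=m\tau$.*

*Proof.* Put $a=|x|^2/\varepsilon^2$. If $a>\beta L/3$, then $r_\lambda(x)\le|x|^2+\sigma^2\le(1+6/\beta)|x|^2$. We may therefore assume $a\le\beta L/3$. With $F(y)=|y|^2\mathbf 1\{|y|_p>\lambda\}$, we have
$$r_\lambda(0)=\mathbb EF(z),\qquad r_\lambda(x)\le2|x|^2+2\,\mathbb EF(x+z).$$

For $m=2m_*$ and small $\varepsilon$, (1) and (6) give $nl\gtrsim v^{-2}$, so that
$$\mathbb EF(z)\le R_m(0)/n\lesssim l\,v^{2+\beta}\lesssim\varepsilon^{2+\beta}L^3 .$$
The resulting bound on $\mathbb EF(z)$ persists for larger $m$, because $F$ decreases with $m$. Since $F(z)^3\le|z|^6$ and $\mathbb E|z|^6\lesssim\varepsilon^6L^3$, the Cauchy–Schwarz inequality yields
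$$\mathbb E[F(z)^2]\le\big(\mathbb EF(z)\cdot\mathbb E|z|^6\big)^{1/2}\le\varepsilon^{4+\beta/3}\qquad\text{for small }\varepsilon .$$

The function $F$ is even. Averaging the likelihood ratios of the shifts $x$ and $-x$ therefore gives
$$\mathbb EF(x+z)=\mathbb E[F(z)D],\qquad D=e^{-a/2}\cosh\big(\langle x,z\rangle/\varepsilon^2\big).$$
As $\langle x,z\rangle/\varepsilon^2\sim\mathcal N(0,a)$, we have $\mathbb ED=1$ and
$$\mathbb E(D-1)^2=\cosh a-1\le a^2e^a\le a^2\varepsilon^{-\beta/3}.$$
A second use of the Cauchy–Schwarz inequality gives
$$\mathbb EF(x+z)-r_\lambda(0)=\mathbb E[F(z)(D-1)]\le\varepsilon^2a=|x|^2 .\qquad∎$$

*Proof of theorem 1, part (iii).* The condition $0\in\mathcal M$ is necessary because $0\in\mathcal G$. Conversely, assume $0\in\mathcal M$ and let $f\in\mathcal G$. By lemma 1 and (3), inequalities (7) and (8) hold with $r_\lambda(0)$ in place of $\rho_\lambda$. The first three terms of (8) were bounded without using (N). The fourth is now $n\,r_\lambda(0)\le R_m(0)\lesssim(mv)^\beta$. Thus $f\in\mathcal M$, and part (i) completes the proof. ∎
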